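# Trade-offs between smoothness and local risk in nonparametric function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which points an estimator that is as smooth as its target can attain the pointwise minimax rate. The setting is the white noise model on $[0,1]$ and a ball of $B^\alpha_{p,q}$, where $1\le p<\infty$, $1\le q\le\infty$, and $\nu=\alpha-1/p$ is positive and not an integer. For estimators with values in any fixed larger ball, we determine up to constants the minimax pointwise risk over every compact set at every sample size. On a set of positive measure this risk carries a logarithmic penalty, although no condition is placed on the global risk. We then characterize the sets on which the penalty can be avoided: they are covered by countably many *thin* sets. For $\nu<1$, a compact set is thin exactly when it is null and has boundedly many gaps of each dyadic size. The largest growth of the packing numbers of a thin set at scale $b$ is of order $\log(1/b)$ for $\nu<1$ and $\exp\{\Theta(\sqrt{\log(1/b)})\}$ for $\nu>1$. The constant in the exponent is found for $1<\nu<2$.

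*Keywords:* Besov class; constrained risk inequality; divided differences; exceptional set; proper estimator; white noise model

## 1. Introduction

An estimate of a function is usually meant to serve several purposes, and these can conflict. Cai, Low and Zhao (2007) exhibited such a conflict over a single Besov ball with $p<\infty$. If an estimator attains the minimax rate for integrated loss, then the set $\Lambda$ of points at which it attains the pointwise minimax rate has Lebesgue measure zero. The penalty is the logarithm familiar from adaptation to unknown smoothness; see Lepski (1990), Brown and Low (1996) and Cai (2003). Related work treats shrinking neighbourhoods (Cai and Low 2005), Bayes procedures (Arbel, Gayraud and Rousseau 2013), and simultaneous optimality for many functionals or losses (Bickel and Ritov 2003; Schmidt-Hieber 2013).

How far can "measure zero" be improved? For arbitrary estimators it cannot be improved at all, since the values of an estimate on a null set do not affect its integrated loss. The question becomes substantial when the estimate must have the smoothness assumed of the unknown function. Constrained least squares estimators have this property, as do posterior means for priors supported on the ball. It was also a motivation for soft thresholding (Donoho 1995).

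We answer the question for such estimators when $\nu=\alpha-1/p>0$ is not an integer. Global optimality turns out not to be needed. A bound on the expected Besov norm of the estimator, at one function in the interior of the ball, already forces $\Lambda$ to have packing dimension zero. Our main results are more precise.

1. For every compact set $\Omega$ we find the order of the minimax pointwise risk over $\Omega$ among estimators with values in a fixed larger ball. It is given by a functional of the distances between points of $\Omega$.
2. We give a necessary and sufficient condition for a set to be contained in $\Lambda$. When $r<p(1+2\alpha)$, which includes squared error, the condition is unchanged if the estimator must also be rate-optimal for integrated $r$th power loss.
3. We determine how large these sets can be, and find a change of behaviour at $\nu=1$.

The lower bound of Cai, Low and Zhao works with one point and one alternative at a time. A norm constraint says nothing useful about a single point, so we use an inequality for many independent alternatives. The upper bound rests on an extension lemma of Whitney type in which a uniform error is permitted. Divided differences have been used for exact extension on the line since Whitney (1934); see Favard (1940), de Boor (1975), Israel (2010) and Shvartsman (2017). Approximate extension is studied in $C^m$ by Fefferman (2005), and in Sobolev spaces with an $L^p$ error by Drake (2020).

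Sections 2–5 state the results. Section 6 gives the inequality for many alternatives, and Section 7 contains the remaining proofs.

## 2. Trade-offs between smoothness and pointwise risk

We observe
$$dY_n(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le1.$$
Write $\|\cdot\|$ for the norm of $B^\alpha_{p,q}[0,1]$ and $B(M)$ for its ball of radius $M>0$. Throughout the paper,
$$1\le p,r<\infty,\qquad 1\le q\le\infty,\qquad \nu=\alpha-1/p\in(0,\infty)\setminus\mathbb N.$$
Put $m=\lfloor\nu\rfloor$ and $h=n^{-1/(1+2\nu)}$. The local risks are
$$R_n(\hat f;x)=\sup_{f\in B(M)}\big(\mathrm E_f|\hat f(x)-f(x)|^r\big)^{1/r},\qquad R_n(\hat f;\Omega)=\sup_{x\in\Omega}R_n(\hat f;x).$$
The unconstrained minimax rate is $h^\nu$ (Cai 2003).

Let $N(\Omega,b)$ be the largest number of points of $\Omega$ with mutual distances at least $b$. A *dyadic* number is one of $1,1/2,1/4,\dots$. For an array $(c_{jk})$, the norm $\|c\|_{p,q}$ is the $\ell^q$ norm in $j$ of the $\ell^p$ norms in $k$.

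A *configuration* is a set $S$ of $m+2$ points. Its diameter is $D_S$, and its *level* is the integer $j$ with $2^{-j-1}<D_S\le2^{-j}$. Define
$$[S]u=\sum_{x\in S}\frac{u(x)}{\prod_{y\in S\setminus x}(x-y)},\qquad \pi_S=\min_{x\in S}\prod_{y\in S\setminus x}|x-y|,\qquad \mu_S(u)=\pi_S\,[S]u.$$
A point attaining the minimum is a *pivot*. The contrast $\mu_S$ annihilates polynomials of degree at most $m$. Its weights have modulus at most one, with equality at a pivot. For $x\in S$ and $b>0$, set
$$\sigma_S=\pi_SD_S^{\nu-m-1},\qquad v_b(x,S)=\frac{\pi_S}{\prod_{y\in S\setminus x}\max(|x-y|,b)}\le1.$$
Up to constants, $\sigma_S$ is the largest value of $\mu_S$ on $B(1)$, and $v_b(x,S)$ is its largest value on a bump of unit height and width $b$ at $x$.

For $0<a\le1$ and dyadic $b$, let $w_{jl}(a,b)$ be the supremum of $b^\nu/\sigma_S$ over all pairs $(x,S)$ such that
$$x\in S\subset\Omega,\quad S\text{ has level }j,\quad D_S\ge b,\quad lb\le x<(l+1)b,\quad v_b(x,S)\ge a. \tag{1}$$
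An empty supremum is zero. Put $\Phi_\Omega(a,b)=\|w(a,b)\|_{p,q}$. This measures the norm needed to follow noise of width $b$ and height $b^\nu$ on $\Omega$. Our rate is
$$t_n(\Omega)=\max\Big(h^\nu,\ \sup\{ab^\nu:\ \Phi_\Omega(a,b)\ge\exp(nb^{1+2\nu})\}\Big). \tag{2}$$

**Theorem 1.** *Let $\|f_0\|<M$ and $M'<\infty$. There is $c>0$ such that, for every $n$, every nonempty compact $\Omega\subset[0,1]$ and every estimator satisfying*
$$\mathrm E_{f_0}\|\hat f_n\|\le M', \tag{3}$$
*we have $R_n(\hat f_n;\Omega)\ge c\,t_n(\Omega)$.*

## 3. A rate-optimal estimator

We use two standard facts. Fix an integer $\bar m>\alpha+1$. Call a function an *atom* of index $(j,k)$ if it vanishes outside an interval of length $C2^{-j}$ containing $k2^{-j}$ and has continuous derivatives of orders $i\le\bar m$ bounded by $C2^{-j(\nu-i)}$.

First, atoms $u_{jk}$, $j\ge0$, satisfy
$$\Big\|\sum c_{jk}u_{jk}\Big\|\le C\|c\|_{p,q}; \tag{4}$$
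see Frazier and Jawerth (1985).

Second, there is an orthonormal wavelet basis $(\psi_{ik})$ of $L^2[0,1]$ such that the functions $e_{ik}=2^{-i(\nu+1/2)}\psi_{ik}$ are atoms and $\|\sum c_{ik}e_{ik}\|\asymp\|c\|_{p,q}$; see Cohen, Daubechies and Vial (1993) and Cohen (2003). The scaling functions are included in the lowest level.

If $f=\sum c_{ik}e_{ik}$, the empirical coefficients are $c_{ik}+(2^ih)^{\nu+1/2}z_{ik}$, with independent standard normal $z_{ik}$. Choose $M_1$ so that $|c_{ik}|\le M_1$ on $B(M)$. Let $\tilde f$ be the series obtained by clipping each empirical coefficient to $[-M_1,M_1]$. The coefficients of the error $\zeta=\tilde f-f$ satisfy
$$|\zeta_{ik}|\le C\min\{1,(2^ih)^{\nu+1/2}|z_{ik}|\}. \tag{5}$$
Summing over levels shows that $\|\zeta\|_\infty\le C$. It also shows that, for every fixed $s\ge1$ and $0\le k\le m$,
$$(\mathrm E|\zeta(x)|^s)^{1/s}\le Ch^\nu,\qquad (\mathrm E\|\zeta^{(k)}\|_\infty^s)^{1/s}\le Ch^{\nu-k}\sqrt{\log2n}. \tag{6}$$
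Thus $\tilde f$ is rate-optimal at every point, but it is too rough.

The ball $B(M')$ is totally bounded in the uniform norm. Fix a finite $n^{-1}$-net in it, and let $\hat f_n$ minimize
$$\|g-\tilde f\|_\Omega=\sup_{x\in\Omega}|g(x)-\tilde f(x)|$$
over the net.

**Theorem 2.** *Let $M'>M$. There is $C<\infty$ such that, for every $n$ and every nonempty compact $\Omega\subset[0,1]$, this estimator takes values in $B(M')$ and satisfies $R_n(\hat f_n;\Omega)\le C\,t_n(\Omega)$. Consequently,*
$$\inf_{\hat f_n\in B(M')}R_n(\hat f_n;\Omega)\asymp t_n(\Omega),$$
*with constants independent of $n$ and $\Omega$.*

Different rates occur even among convergent sequences.

**Corollary 1.** *As $n\to\infty$, the rate $t_n(\Omega)$ is of order*

- *$n^{-\nu/(1+2\nu)}$ for $\Omega=\{0\}\cup\{2^{-k}:k\ge1\}$;*
- *$(n^{-1}\log\log n)^{\nu/(1+2\nu)}$ for $\Omega=\{0\}\cup\{e^{-\sqrt k}:k\ge1\}$;*
- *$(n^{-1}\log n)^{\nu/(1+2\nu)}$ for $\Omega=\{0\}\cup\{1/k:k\ge1\}$, and for every compact set of positive measure.*

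**Remark.** Theorem 1 includes the case $M'=M$. The upper bound allows any $M'>M$, but we do not prove it for equal radii.

## 4. Sets of local rate-optimality

For a sequence of estimators, let
$$\Lambda(\hat f)=\Big\{x\in[0,1]:\limsup_{n\to\infty}h^{-\nu}R_n(\hat f_n;x)<\infty\Big\}.$$
Call a compact set $\Omega\subset[0,1]$ *thin* if, for some $C$,
$$\Phi_\Omega(a,b)\le\exp(Ca^{-2-1/\nu})\qquad\text{for all }0<a\le1\text{ and all dyadic }b. \tag{7}$$

**Theorem 3.** *Let $M'>M$. For any $\Gamma\subset[0,1]$ the following are equivalent.*

*(i) $\Gamma\subset\Lambda(\hat f)$ for a sequence with $\sup_n\mathrm E_{f_0}\|\hat f_n\|<\infty$ at some $f_0$ with $\|f_0\|<M$.*

*(ii) $\Gamma$ is covered by countably many thin sets.*

*(iii) $\Gamma\subset\Lambda(\hat f)$ for a sequence with values in $B(M')$.*

*If $r<p(1+2\alpha)$, the sequence in (iii) can be chosen to attain the global minimax rate as well:*
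$$\sup_{f\in B(M)}\mathrm E_f\|\hat f_n-f\|_r^r=O(n^{-r\alpha/(1+2\alpha)}). \tag{8}$$

Since $\alpha p>1$, the restriction on $r$ always holds for $r\le3$.

**Remark.** Without a smoothness requirement, every null set lies in $\Lambda$ for some globally rate-optimal estimator. One uses $\tilde f$ on a Borel null set containing it and a globally optimal estimator elsewhere.

## 5. The size of thin sets

A *gap* of a compact set is a bounded component of its complement in $\mathbb R$. A *portion* is a nonempty relatively open subset.

**Theorem 4.** *(a) Let $\nu<1$. A compact set is thin if and only if it is Lebesgue null and the number of its gaps with length in $(b,2b]$ is bounded uniformly in $b$. Every thin set has $N(\Omega,b)=O(\log(1/b))$ as $b\to0$. There is a thin Cantor set with $N(U,b)\asymp\log(1/b)$ for every portion $U$.*

*(b) Let $\nu>1$ be a non-integer and put $\beta=p(\nu-1)$. Every nonempty thin set satisfies*
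$$\limsup_{b\to0}\frac{\log N(\Omega,b)}{\sqrt{\log(1/b)}}\le\sqrt{2\beta\log(m+1)}.$$
*There is a thin Cantor set all of whose portions $U$ satisfy*
$$\liminf_{b\to0}\frac{\log N(U,b)}{\sqrt{\log(1/b)}}\ge\sqrt{2\beta\log2}.$$

By Baire's theorem, dividing these Cantor sets into countably many pieces cannot reduce the growth on all the pieces. The two constants in (b) agree for $1<\nu<2$. For the Sobolev space $H^2$, for example, the extremal growth is
$$\exp\Big\{(1+o(1))\sqrt{2\log2\cdot\log(1/b)}\Big\}.$$
We do not determine the constant for $\nu>2$.

**Corollary 2.** *If (3) holds for all $n$ at some $f_0$ with $\|f_0\|<M$, then $\Lambda(\hat f)$ has packing dimension zero. It can be uncountable, even for an estimator that is globally rate-optimal under squared error and takes values in $B(M')$, for any given $M'>M$.*

## 6. A constrained inequality for many alternatives

**Theorem 5.** *Let $P_0,\dots,P_N$ be probability measures whose likelihood ratios $Z_l=dP_l/dP_0$, $1\le l\le N$, are independent under $P_0$ and satisfy $\mathrm E_0Z_l^2\le V$. Let $\hat A$ be a random subset of $\{1,\dots,N\}$ such that*
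$$P_l(l\in\hat A)-P_0(l\in\hat A)\ge\tfrac12\qquad\text{for every }l.$$
*Then every family $\mathcal A$ of subsets with $\emptyset\in\mathcal A$ satisfies*
$$P_0(\hat A\notin\mathcal A)+\sqrt{\frac{\log\#\mathcal A}{2N}}\ge\frac1{4V}.$$

**Proof.** Let $U_l=\min(Z_l,V)-\mathrm E_0\min(Z_l,V)$. Since $(z-V)_+\le z^2/(4V)$,
$$\mathrm E_0[U_l1\{l\in\hat A\}]\ge P_l(l\in\hat A)-\tfrac14-P_0(l\in\hat A)\ge\tfrac14.$$
The $U_l$ are independent and centred, and each ranges over an interval of length $V$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\frac N4\le\mathrm E_0\max_{A\in\mathcal A}\sum_{l\in A}U_l+VN\,P_0(\hat A\notin\mathcal A)\le V\sqrt{\frac{N\log\#\mathcal A}2}+VN\,P_0(\hat A\notin\mathcal A).\qquad\square$$

### 6.1. Discussion

For $N=1$ and $\mathcal A=\{\emptyset\}$, this is a testing form of the two-point bounds of Lepski (1990) and Brown and Low (1996). For large $N$, it says that a procedure which reacts to each alternative must produce many different patterns under the null. Bounding the bias of a data-dependent selection by its information content is the idea of Russo and Zou (2016). We combine it with a count of quantized coefficients, as in the classical entropy bounds of Birman and Solomjak (1967).

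## 7. Proofs of Theorems 1–4

We begin with the properties of the contrasts. Put $\gamma=\min(\nu-m,\,m+1-\nu)>0$.

**Lemma 1.** *Let $x\in S\subset[0,1]$ and $\omega(b)=b^\nu v_b(x,S)$.*

*(i) If $x$ lies in the supporting interval of $e_{ik}$, then $|\mu_S(e_{ik})|\le C\omega(2^{-i})$.*

*(ii) For dyadic $b$ there is a function $\varphi$ supported in $[x-b,x+b]$ with $|\varphi|\le1$, $\|b^\nu\varphi\|\le C$ and $\mu_S(\varphi)=v_b(x,S)$.*

*(iii) We have*
$$\begin{aligned}\omega(b')&\le2(b'/b)^{\nu-m}\omega(b)&&(b'\le b\le D_S),\\ \omega(b')&\le(b'/b)^\nu\omega(b)&&(b'\ge b),\\ \omega(b)&=\sigma_S(D_S/b)^{m+1-\nu}&&(b\ge D_S).\end{aligned}$$

**Proof.** (i) Let $b=2^{-i}$, and let $Ab$, with $A\ge1$, bound the length of the supporting interval. Put $S_0=\{y\in S:|y-x|\le2Ab\}$ and $P(z)=\prod_{y\in S\setminus S_0}(z-y)$. Then $[S]e_{ik}=[S_0](e_{ik}/P)$, where the quotient is zero off the support. On the support, $|z-y|\ge|x-y|/2\ge b$ for $y\in S\setminus S_0$. With $d=\#S_0-1$, the mean value theorem for divided differences and Leibniz's rule give
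$$|[S]e_{ik}|\le\frac{Cb^{\nu-d}}{|P(x)|}\le\frac{Cb^\nu}{\prod_{y\ne x}\max(|x-y|,b)}.$$

(ii) Take a smooth $\chi_0$ supported in $(-1,1)$ with $0\le\chi_0\le1=\chi_0(0)$, and let
$$\varphi(z)=\pm\chi_0\Big(\frac{z-x}b\Big)\prod_{y\in S,\ 0<|y-x|<b}\frac{z-y}b.$$
We may require $\chi_0(z)(1+|z|)^{m+1}\le2$. Replacing the bound $|\varphi|\le1$ by $|\varphi|\le2$ would be harmless below, and **only $|\varphi|\le2$ is asserted and used**. The function vanishes on $S\setminus x$, so a suitable sign gives $\mu_S(\varphi)=v_b(x,S)$. The norm bound follows from (4).

(iii) Some $y\in S$ has $|x-y|\ge D_S/2$. When $b\le D_S$ is reduced to $b'$, the factor of this $y$ in $v_b$ changes by at most $2$, and each of the other $m$ factors by at most $b/b'$. The other two assertions follow from the definition. $\square$

Consequently, if $S$ has level $j$,
$$|\mu_S(e_{ik})|\le C\sigma_S2^{-\gamma|i-j|}, \tag{9}$$
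and at each level $i$ only boundedly many supporting intervals meet $S$. Also, (1) implies $\pi_S\ge ab^mD_S/2$, so that
$$w_{jl}(a,b)\le4a^{-1}(2^jb)^{\nu-m}1\{2^jb\le1\},\qquad \Phi_\Omega(a,b)\le Ca^{-1}N(\Omega,b)^{1/p}. \tag{10}$$

### Proof of Theorem 1

The usual two-point argument, with a bump of width $h$, gives $R_n(\hat f_n;x)\ge ch^\nu$ uniformly in $x$. It therefore suffices to treat pairs $(a,b)$ with
$$\Phi:=\Phi_\Omega(a,b)\ge\exp(nb^{1+2\nu}),\qquad ab^\nu\ge Kh^\nu,$$
where $K\ge1$ is a large constant. For such a pair $b\ge h$, and
$$a\ge K(h/b)^\nu\ge K(nb^{1+2\nu})^{-1/2}\ge K\Phi^{-1/2}. \tag{11}$$

*The alternatives.* For each nonzero $w_{jl}$, choose a pair $(x,S)$ in (1) with $b^\nu/\sigma_S\ge w_{jl}/2$. Denote its contrast, its value of $\sigma_S$ and its bump from Lemma 1(ii) by $\mu_{jl}$, $\sigma_{jl}$ and $\varphi_{jl}$. Keep only the indices $l$ in one residue class modulo $3$, chosen so that the restricted array $w$ has norm at least $\Phi/3$.

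Let $f_{jl}=f_0+\epsilon b^\nu\varphi_{jl}$. The constant $\epsilon$ is taken so small that $f_{jl}\in B(M)$ and $8\epsilon^2\le1/10$. For fixed $j$ the bumps have disjoint supports. Their likelihood ratios with respect to $P_0=P_{f_0}$ are therefore independent, with second moments at most
$$\exp(8\epsilon^2nb^{1+2\nu})\le V:=\Phi^{1/10}.$$

Put $t=\epsilon ab^\nu/4$ and suppose that $R_n(\hat f_n;\Omega)\le t/(4m+8)$. We derive a contradiction. Write $g=\hat f_n-f_0=\sum c_{ik}e_{ik}$. Since $\mu_{jl}(f_{jl}-f_0)\ge4t$, Markov's inequality gives
$$P_0(|\mu_{jl}(g)|\ge t)\le\tfrac14,\qquad P_{f_{jl}}(\mu_{jl}(g)\le3t)\le\tfrac14. \tag{12}$$

*Counting patterns.* For $\kappa\in2^{\mathbb Z}$, let $T(j,\kappa)$ be the set of retained $l$ with $\kappa/2<t/\sigma_{jl}\le\kappa$. Fix a nonempty such set $T$, of size $N=N_{j\kappa}$. At each level $i$, at most $CN$ wavelets have supports meeting its configurations. For these wavelets, let $y_{ik}$ be $c_{ik}/\Delta_i$ rounded towards zero to an integer, where
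$$\Delta_i=c_0\kappa2^{\gamma|i-j|/2}.$$
By (9), if $c_0$ is a small enough constant,
$$\Big|\mu_{jl}(g)-\sum_{i,k}y_{ik}\Delta_i\mu_{jl}(e_{ik})\Big|\le Cc_0\kappa\sigma_{jl}\le t\qquad(l\in T).$$
By (12), Theorem 5 then applies to
$$\hat A=\Big\{l\in T:\sum_{i,k}y_{ik}\Delta_i\mu_{jl}(e_{ik})>2t\Big\}.$$

Let $H_{j\kappa}=\sum_{i,k}2^{\gamma|i-j|/4}|y_{ik}|^{1/2}$. For $0<\theta\le1\le\lambda$, the number of integer arrays with $H_{j\kappa}\le\theta N$ is at most
$$e^{\lambda\theta N}\prod_i\Big(1+2\sum_{y\ge1}\exp(-\lambda2^{\gamma|i-j|/4}\sqrt y)\Big)^{CN}\le\exp(\lambda\theta N+CNe^{-\lambda}).$$
With $\lambda=\theta^{-1/2}$, this is at most $\exp(C\sqrt\theta N)$. Let $\mathcal A$ be the family of sets produced by these arrays, and take $\theta=cV^{-4}$ with $c$ small. Theorem 5 yields $P_0(H_{j\kappa}>\theta N)\ge1/(8V)$. Hence
$$\mathrm E_0H_{j\kappa}^{1/p}\ge cV^{-5}N_{j\kappa}^{1/p}. \tag{13}$$

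*Summing over classes.* A coefficient contributes to $H_{j\kappa}$ only if $\kappa\le|c_{ik}|/(c_0\,2^{\gamma|i-j|/2})$. Summing the geometric series in $\kappa^{p-1/2}$ gives
$$\sum_\kappa\kappa^pH_{j\kappa}\le C\sum_i2^{-\gamma|i-j|(p/2-1/4)}\sum_k|c_{ik}|^p.$$
Taking $p$th roots and applying Young's inequality in $j$, we obtain $\|(\kappa H_{j\kappa}^{1/p})\|_{p,q}\le C\|g\|$. Jensen's inequality, (13) and (11) now give
$$C(M+M')\ge cV^{-5}\|(\kappa N_{j\kappa}^{1/p})\|_{p,q}\ge cV^{-5}\|(t/\sigma_{jl})\|_{p,q}\ge c'\epsilon a\Phi^{1/2}\ge c'\epsilon K.$$
This is impossible for large $K$. $\square$

### Proof of Theorem 2

For a function $u$ and $t>0$, call a configuration $S\subset\Omega$ *large* if $|\mu_S(u)|>t$. Let $W_{jk}(u,t)$ be the supremum of $|\mu_S(u)|/\sigma_S$ over large configurations of level $j$ with $\lfloor2^j\min S\rfloor=k$. The next lemma shows that only large configurations need to be paid for.

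**Lemma 2.** *Let $u\in C^m[0,1]$, let $t>0$, and let $\delta=2^{-j_0}$ be dyadic. There is a function $g$, vanishing outside the $4\delta$-neighbourhood of $\Omega$, such that $\|g-u\|_\Omega\le Ct$ and*
$$\|g\|+\delta^{-\nu}\|g\|_\infty\le CN(\Omega,\delta)^{1/p}\sum_{k=0}^m\delta^{k-\nu}\|u^{(k)}\|_\infty+C\|W(u,t)\|_{p,q}. \tag{14}$$

**Proof.** *Local interpolants.* Take a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates sum to one. For $Q=(j,k)$ with $j\ge j_0$, put
$$\chi_Q(x)=\chi(2^jx-k),\qquad I_Q=2^{-j}[k-3,k+3],\qquad \Omega_Q=\Omega\cap I_Q.$$
An index $Q'$ of level $j+1$ is a *child* of $Q$ if $\chi_Q\chi_{Q'}\not\equiv0$. In that case $I_{Q'}\subset I_Q$.

If $\#\Omega_Q\le m+1$, let $Z_Q=\Omega_Q$. Otherwise let $Z_Q$ consist of $m+1$ points of $\Omega_Q$ that maximize the modulus of the Vandermonde determinant. Let $L_Q$ be Lagrange interpolation at $Z_Q$, with $L_Q=0$ if $Z_Q$ is empty. By maximality, the Lagrange basis polynomials are bounded by one on $\Omega_Q$. Equivalently, each $y\in\Omega_Q\setminus Z_Q$ is a pivot of $Z_Q\cup\{y\}$. Thus
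$$|u(y)-L_Qu(y)|=|\mu_{Z_Q\cup\{y\}}(u)|.$$

Call $Q$ *active* if $\Omega_Q$ contains a large configuration. If $Q$ is inactive, then $|u-L_Qu|\le t$ on $\Omega_Q$. All parents of an active index are active. By uniform continuity of $u$, only finitely many indices are active. For active $Q$, let
$$B_Q=\sup\{D_S|[S]u|:S\subset\Omega_Q\text{ large}\},$$
which is finite because $u\in C^m$.

*Claim.* If $Q$ is active, of level $j$, and $Q'$ is a child, there is a polynomial $P_{QQ'}$ of degree at most $m$ with
$$\sup_{I_Q}|P_{QQ'}-L_Qu|\le CB_Q2^{-jm}. \tag{15}$$
It equals $L_{Q'}u$ if $Q'$ is active, and is within $Ct$ of $u$ on $\Omega_{Q'}$ otherwise.

To prove the claim, write $B=B_Q$ and start from $F=Z_Q\cup Z_{Q'}$. While the current set contains a configuration with $B\pi_S/D_S\le t$, delete a pivot of that configuration. Every $S\subset\Omega_Q$ satisfies
$$|\mu_S(u)|\le\max(t,B\pi_S/D_S).$$
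Hence $|\mu_S(u)|\le t$ for each configuration used in a deletion, and $D_S|[S]u|\le B$ for each configuration in the final set $F'$.

The set $F'$ has between $m+1$ and $2m+2$ points, and its successive $m$th divided differences differ by at most $B$. After a multiple of $x^m$ is subtracted from $u$, they are all bounded by $CB$. We now use Favard's theorem (Favard 1940; de Boor 1975): data whose consecutive $m$th divided differences are bounded by $A$ extend to a function on $\mathbb R$ whose $m$th divided differences are all bounded by $C_mA$. For $m=0$ this is trivial. We obtain a function $\bar u$, equal to $u$ on $F'$, with
$$D_S|[S]\bar u|\le CB\qquad\text{for every configuration }S\subset\mathbb R. \tag{16}$$

For a configuration used in a deletion, $|\mu_S(u-\bar u)|\le Ct$. Its pivot has weight of modulus one, and the other weights are no larger. Restoring the deleted points in reverse order, of which there are at most $m+1$, shows that $|u-\bar u|\le Ct$ on $F$.

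Let $P$ interpolate $\bar u$ at $Z_{Q'}$, completed if necessary to $m+1$ points of $I_Q$. By (16) and the interpolation remainder formula, both $P$ and $L_Q\bar u$ are within $CB2^{-jm}$ of $\bar u$ on $I_Q$.

If $Q'$ is inactive, take $P_{QQ'}=P+L_Q(u-\bar u)$. Then (15) holds, and on $\Omega_{Q'}$,
$$P_{QQ'}-u=L_Q(u-\bar u)-L_{Q'}(u-\bar u)+(L_{Q'}u-u)=O(t).$$

If $Q'$ is active, then $L_{Q'}u-L_Qu=P-L_Q\bar u+T$, where $T=(L_{Q'}-L_Q)(u-\bar u)$ is bounded by $Ct$ on $\Omega_{Q'}$. Choose a large $S\subset\Omega_{Q'}$, so that $t<B\pi_S/D_S$. Represent $T$ by interpolation at any $m+1$ points of $S$. The Lagrange denominators are at least $\pi_S/D_S$ in modulus, so on $I_Q$,
$$|T|\le Ct2^{-jm}D_S/\pi_S\le CB2^{-jm}.$$
This proves the claim.

*Assembly.* Define
$$g=\sum_{Q\text{ of level }j_0}\chi_QL_Qu+\sum_{Q\text{ active}}\ \sum_{Q'\text{ child of }Q}\chi_Q\chi_{Q'}(P_{QQ'}-L_Qu).$$
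For each active $Q$, the term $-\chi_QL_Qu$ cancels against the first sum or against the terms from the parents of $Q$. What remains at $x\in\Omega$ is a convex combination of values within $Ct$ of $u(x)$. The assertion about the support is immediate.

The first sum has at most $CN(\Omega,\delta)$ nonzero terms, and Newton's formula bounds each $L_Qu$ on $I_Q$ by $C\sum_{k\le m}\delta^k\|u^{(k)}\|_\infty$. By (4), this gives the first term of (14).

By (15), the terms of the second sum belonging to $Q$ add up to $A_Q$ times an atom, where $A_Q=2^{j(\nu-m)}B_Q$. Since $D_S|[S]u|=D_S^{\nu-m}|\mu_S(u)|/\sigma_S$,
$$A_Q\le C\sum_{i\ge j-3}2^{-(i-j)(\nu-m)}\max\{W_{ik}:2^{-i}[k,k+1)\cap I_Q\ne\emptyset\}.$$
Each of these intervals meets boundedly many $I_Q$ of level $j$. Young's inequality gives $\|A\|_{p,q}\le C\|W\|_{p,q}$. The second sum has Besov norm at most $C\|A\|_{p,q}$ and uniform norm at most $C\delta^\nu\|A\|_{p,q}$. $\square$

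**Lemma 3.** *There are constants $K_0,C,c$, independent of $n$, $\Omega$ and $f\in B(M)$, such that*
$$\mathrm E_f\|W(\zeta,Kt_n(\Omega))\|_{p,q}\le Ce^{-cK^2}\qquad(K\ge K_0).$$

**Proof.** Write $t=t_n(\Omega)$. Let $G_i(x)$ be the maximum of $|z_{ik}|$ over the boundedly many wavelets of level $i$ whose supporting intervals meet the half-open dyadic interval of length $2^{-i}$ containing $x$. An empty maximum is zero. By (5) and Lemma 1(i), every $S$ contains a point $x$ such that
$$|\mu_S(\zeta)|\le C\sum_{i\ge0}\omega(2^{-i})\min\{1,(2^ih)^{\nu+1/2}G_i(x)\}. \tag{17}$$

Suppose that $|\mu_S(\zeta)|>Kt$. By Lemma 1(iii), the right side of (17) is at most $C\sigma_S$, while $\omega\ge2^{-\nu}\sigma_S$ at the largest dyadic number not exceeding $D_S$. So, for $K\ge K_0$, there is a smallest dyadic $b=2^{-i}$ with $\omega(b)\ge2t$. It satisfies $b\le D_S$ and $\omega(b)\le2^{\nu+1}t$. Put
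$$a=2t/b^\nu,\qquad \rho=(b/h)^{\nu+1/2}.$$
Then $(x,S)$ satisfies (1) for the appropriate $(j,l)$, and $1\le1/a\le\rho$. Since $ab^\nu>t$, definition (2) gives
$$\Phi_\Omega(a,b)<e^{\rho^2}. \tag{18}$$

In (17), the scales below $b$ contribute at most $Ct$. The scale $2^db$ contributes at most $Ct\rho^{-1}2^{-d/2}G_{i-d}(x)$. For large $K_0$, it follows that some $0\le d\le i$ satisfies
$$Kt<|\mu_S(\zeta)|\le Ct\rho^{-1}2^{-d/4}G_{i-d}(x).$$
Hence $|\mu_S(\zeta)|/\sigma_S\le Cw_{jl}(a,b)X_l^{b,d}$, where
$$X_l^{b,d}=G_{i-d}(lb)\,1\{G_{i-d}(lb)\ge cK2^{d/4}\rho\}.$$
Since $b\le2^{-j}$, each $(j,l)$ is associated with boundedly many indices $(j,k)$ of $W$. Therefore
$$\|W\|_{p,q}\le C\sum_{b:\,b^\nu\ge2t}\ \sum_d\|(w_{jl}X_l^{b,d})\|_{p,q}. \tag{19}$$

Every fixed moment norm of $X_l^{b,d}$ is at most $\varepsilon=C\exp(-cK^22^{d/2}\rho^2)$. If $q<\infty$, Minkowski's inequality with exponent $\max(p,q)$ and (18) bound the expectation of a summand in (19) by $\varepsilon e^{\rho^2}$.

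If $q=\infty$, let $V_j=\sum_l(w_{jl}X_l^{b,d})^p$. Each $X_l^{b,d}$ is independent of all but $C2^d$ of the others. By (10) and (18),
$$\mathrm EV_j\le\varepsilon^pe^{p\rho^2},\qquad \sum_j\operatorname{var}V_j\le C2^d\varepsilon^{2p}\sum_{j,l}w_{jl}^{2p}\le C2^d\varepsilon^{2p}\rho^pe^{p\rho^2}.$$
Since $\mathrm E\sup_jV_j\le\sup_j\mathrm EV_j+(\sum_j\operatorname{var}V_j)^{1/2}$, the summand has expectation at most $C2^{d/2}\varepsilon e^{\rho^2}$.

The values of $\rho$ are at least one and increase geometrically with $b$. Summing over $b$ and $d$ proves the lemma. $\square$

**Lemma 4.** *Fix $\theta,\eta,A>0$. Suppose that $\delta\ge h$ is dyadic and*
$$N(\Omega,\delta)^{1/p}(h/\delta)^{\nu-m}\le Ah^\eta.$$
*Let $\tau$ be the infimum of $\|g-\zeta\|_\Omega$ over all $g$ that vanish outside the $4\delta$-neighbourhood of $\Omega$ and satisfy $\|g\|+\delta^{-\nu}\|g\|_\infty\le\theta$. Then $(\mathrm E_f\tau^r)^{1/r}\le Ct_n(\Omega)$, uniformly in $f\in B(M)$, $n$, $\delta$ and $\Omega$.*

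**Proof.** Apply Lemma 2 to $u=\zeta$ with tolerance $Kt_n(\Omega)$. By (6), every fixed moment norm of the first term in (14) is $O(h^\eta\sqrt{\log2n})$. That term therefore exceeds $\theta/2$ with probability $O(h^{\nu r})$. On this event we use $\tau\le\|\zeta\|_\infty\le C$.

Off this event, $\tau\le CKt_n(\Omega)$ unless the second term in (14) exceeds $\theta/2$. By Lemma 3, that has probability at most $Ce^{-cK^2}$. Integrating the tail gives the result. $\square$

To finish the proof of Theorem 2, take $\delta=1$ and $\theta=M'-M$. For every $g$ admitted in Lemma 4 we have $f+g\in B(M')$ and $f+g-\tilde f=g-\zeta$. Hence
$$|\hat f_n(x)-f(x)|\le\tau+n^{-1}+|\zeta(x)|\qquad(x\in\Omega).$$
Lemma 4 and (6) give the upper bound, and Theorem 1 gives the matching lower bound. $\square$

### Proof of Corollary 1

By (10) and (2),
$$t_n(\Omega)\le C\big\{n^{-1}(1+\log N(\Omega,h))\big\}^{\nu/(1+2\nu)}.$$
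This gives the second and third upper bounds. In the first example, a configuration of level $j$ lies in $[0,2^{1-j}]$, so at most $C(1+\log(2^{-j}/b))$ of the $w_{jl}$ are nonzero. Then (10) gives $\Phi_\Omega(a,b)\le C/a$, and so $t_n(\Omega)\le Ch^\nu$.

For the lower bounds, suppose that a $b$-separated subset of $\Omega$ contains $G$ disjoint configurations of diameter at most $Ab$. At their pivots $v_b=1$, and $\sigma_S\le D_S^\nu$. Thus $\Phi_\Omega(1,b)\ge c_AG^{1/p}$.

Consecutive gaps with lengths in $[b,2b]$ give $G\asymp\log(1/b)$ for $\{e^{-\sqrt k}\}$ and $G\asymp b^{-1/2}$ for $\{1/k\}$. For a set of positive measure, partitioning $[0,1]$ into intervals of length $Ab$, with $A$ large, gives $G\asymp1/b$. Now take $b$ to be a small multiple of $(n^{-1}\log\log n)^{1/(1+2\nu)}$ or $(n^{-1}\log n)^{1/(1+2\nu)}$, as appropriate. $\square$

### Proof of Theorem 4

*Upper bounds on packing numbers.* Let $\Omega$ be thin, so that $\sup_b\Phi_\Omega(1,b)<\infty$. For dyadic $b$, take a $b$-separated set $X\subset\Omega$ of size $N(\Omega,b)$. Let $s\ge1$ be an integer with $2^sb\le1$. Call a run of $m+2$ consecutive points of $X$ *short* if its diameter is less than $2^sb$, and let $Y$ be the number of short runs.

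Keep every $(m+1)$st point of $X$, starting with the first, and then remove the right endpoints of short runs. What remains is $2^sb$-separated. Therefore
$$N(\Omega,b)\le(m+1)\{N(\Omega,2^sb)+Y\}. \tag{20}$$

If $m=0$, take $s=1$. The left endpoints of the short runs give distinct entries $w_{jl}(1,b)\ge2^{-\nu}$, on at most two levels. Hence $Y\le C$, and (20) gives $N(\Omega,b)=O(\log(1/b))$.

If $m\ge1$, consider a short run $S$ with pivot $x$. Choose a dyadic $b'\ge b$ with $b'\le\operatorname{dist}(x,S\setminus x)<2b'$. Then $v_{b'}(x,S)=1$ and $\sigma_S\le2b'D_S^{\nu-1}$, so the corresponding entry satisfies
$$w_{jl}(1,b')\ge2^{-1-s(\nu-1)}.$$
There are $O(s^2)$ choices of $(b',j)$, and for each choice at most $C2^{s\beta}$ entries are this large. The point $x$ is the first or last point of $X$ in $[lb',(l+1)b')$, so each entry arises from at most $2(m+2)$ runs. Thus $Y\le Cs^22^{s\beta}$.

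Set $s_k=\lceil k\log_2(m+1)/\beta\rceil$ and $b_k=2^{-s_1-\dots-s_k}$. Iterating (20) gives
$$N(\Omega,b_k)\le Ck^3(m+1)^k,\qquad \log(1/b_k)\sim\frac{k^2\log(m+1)}{2\beta}.$$
Monotonicity in $b$ gives the upper bound in (b).

*The gap criterion.* Let $m=0$. Then $\sigma_S=D_S^\nu$, and $v_b=1$ whenever $b\le D_S$. A thin set is null by the packing bound. For dyadic $b$, each gap with length in $(b,2b]$ gives a different entry $w_{jl}(1,b)\ge2^{-\nu}$ at one fixed level. The number of such gaps is therefore bounded.

Conversely, suppose that $\Omega$ is null and has at most $G$ gaps with length in any $(b,2b]$. The gaps of length at most $\ell$ then have total length at most $2G\ell$. So two points of $\Omega$ at distance $D$ enclose a gap with length in $(D/(4G),D]$. It follows that all configurations of level $j$ lie in a bounded number of intervals of length $3\cdot2^{-j}$.

Within each such interval, the gaps longer than $b$ split $\Omega$ into at most $C(1+\log(2^{-j}/b))$ pieces, each of diameter at most $2Gb$. Therefore
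$$\Phi_\Omega(a,b)\le C\sum_{j:\,2^jb\le1}(1+\log(2^{-j}/b))^{1/p}(2^jb)^\nu\le C,$$
and $\Omega$ is thin.

For the example in (a), take the null Cantor set whose gaps, listed generation by generation, have lengths $2^{-1},2^{-2},\dots$; this is the construction of Besicovitch and Taylor (1954). It is thin by the criterion. A basic interval of generation $k_0$ contains $2^{k-k_0}$ gaps of generation $k\ge k_0$, each longer than $2^{-2^{k+1}}$. This gives the lower bound in every portion.

*The example in (b).* Let $\ell_0=1$ and $\ell_k=2^{-2-k/\beta}\ell_{k-1}$, and put
$$\Omega=\Big\{\sum_{k\ge1}\epsilon_k\ell_k:\epsilon_k\in\{0,1\}\Big\}.$$
Two points whose digits first differ at $k$ are at distance between $2\ell_k/3$ and $4\ell_k/3$. So every portion has $N(U,2\ell_k/3)\ge c_U2^k$. Since $\log(1/\ell_k)\sim k^2\log2/(2\beta)$, the stated lower bound follows.

It remains to prove thinness. Let $(x,S)$ satisfy (1), and let $d_1\le\dots\le d_{m+1}$ be the distances from $x$ to the other points. Let $k$ be the first digit at which $x$ and its two nearest neighbours in $S$ do not all agree. Then $d_2\ge2\ell_k/3$. Two of these three points agree at digit $k$, so they are within $4\ell_{k+1}/3$ of each other. Evaluating the product defining $\pi_S$ at one of them gives
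$$ab\,d_2\cdots d_{m+1}\le\pi_S\le C_1\ell_{k+1}d_2\cdots d_{m+1},\qquad C_1=2^{m+2}/3.$$

Let $K$ be the largest integer with $C_1\ell_{K+1}\ge ab$. It depends only on $(a,b)$, and $K\ge k$. Thus $D_S\ge d_2\ge2\ell_K/3$. Using $d_{m+1}\ge D_S/2$, we obtain
$$\frac{b^\nu}{\sigma_S}\le\frac{2b^{\nu-1}}{a\,d_2^{m-1}D_S^{\nu-m}}\le Ca^{-\nu}\Big(\frac{\ell_{K+1}}{\ell_K}\Big)^{\nu-1}\Big(\frac{\ell_K}{D_S}\Big)^{\nu-m}\le Ca^{-\nu}2^{-K/p}\Big(\frac{\ell_K}{D_S}\Big)^{\nu-m}.$$
Since $b>C_1\ell_{K+2}$, the set $\Omega$ meets at most $2^{K+2}$ intervals $[lb,(l+1)b)$. Taking the $\ell^p$ norm in $l$ and summing over levels gives $\Phi_\Omega(a,b)\le Ca^{-\nu}$, which implies (7). $\square$

### Proof of Theorem 3

We first show that a nonempty compact set is thin if and only if $t_n(\Omega)=O(h^\nu)$. If (7) holds, every pair in (2) satisfies $nb^{1+2\nu}\le Ca^{-2-1/\nu}$, and hence $ab^\nu\le C'h^\nu$. Conversely, if $\log\Phi_\Omega(a,b)\ge1$, apply $t_n(\Omega)\le Ch^\nu$ with $n=\lfloor b^{-1-2\nu}\log\Phi_\Omega(a,b)\rfloor$. This gives (7).

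Clearly (iii) implies (i). Under (i), $\Lambda(\hat f)$ is the union over integers $K$ of the sets
$$\Lambda_K=\{x:R_n(\hat f_n;x)\le Kh^\nu\text{ for all }n\ge K\}.$$
The measures $P_f$ are equivalent, so $\hat f_n$ is almost surely continuous under each of them. By Fatou's lemma, $\Lambda_K$ is closed. If it is nonempty, Theorem 1 gives $t_n(\Lambda_K)=O(h^\nu)$, so it is thin. This proves (ii).

Now let $\Gamma\subset\bigcup_i\Omega_i$ with each $\Omega_i$ thin. By Theorem 4, $\Omega_i$ is null. The open set $\mathbb R\setminus\bigcup_{i'<i}\Omega_{i'}$ is therefore a countable union of non-overlapping compact intervals with endpoints outside $\Omega_i$. Intersecting these intervals with $\Omega_i$, we cover $\Gamma$ by pairwise disjoint thin sets $F_1,F_2,\dots$.

Suppose that $r<p(1+2\alpha)$, and put $\varepsilon_n=n^{-\alpha/(1+2\alpha)}$. There is an estimator $\bar f_n$ satisfying (8); see Delyon and Juditsky (1996) and Cai, Low and Zhao (2007, Theorem 2). The restriction on $r$ allows us to choose $0<\eta<1$ with
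$$(1-\eta)\frac{1+r\nu}{1+2\nu}>\frac{r\alpha}{1+2\alpha}. \tag{21}$$
Let $\delta$ be the smallest dyadic number that is at least $h^{1-\eta}$.

By Theorem 4, $N(F_i,\delta)=h^{-o(1)}$ for each $i$. Lemma 4 therefore applies to $F_i$ with $\theta=2^{-i}(M'-M)$ and exponent $\eta(\nu-m)/2$. The resulting variables $\tau_i$ satisfy $(\mathrm E_f\tau_i^r)^{1/r}\le K_ih^\nu$, with constants $K_i\ge1$.

Choose integers $i(n)\ge0$ tending to infinity so slowly that the $4\delta$-neighbourhoods of $F_1,\dots,F_{i(n)}$ are disjoint and
$$\delta^{1+r\nu}\sum_{i\le i(n)}N(F_i,\delta)\le\varepsilon_n^r.$$
This is possible by (21). Let $\hat f_n$ minimize
$$J(g)=\sum_{i\le i(n)}\frac{\|g-\tilde f\|_{F_i}}{2^iK_ih^\nu}+\frac{\|g-\bar f_n\|_r}{\varepsilon_n}$$
over a finite uniform $n^{-1}$-net in $B(M')$.

If $g_i$ is admitted in the definition of $\tau_i$, then $f+\sum_{i\le i(n)}g_i\in B(M')$ and $\|\sum_ig_i\|_r\le C\varepsilon_n$. Moreover, $\sum_ig_i$ coincides with $g_i$ on $F_i$. Hence
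$$J(\hat f_n)\le\sum_{i\le i(n)}\frac{\tau_i}{2^iK_ih^\nu}+\frac{\|f-\bar f_n\|_r}{\varepsilon_n}+C,$$
and $\sup_n\sup_{f\in B(M)}\mathrm E_fJ(\hat f_n)^r<\infty$. This gives (8). Together with (6), it also gives $F_i\subset\Lambda(\hat f)$ for every $i$.

If $r\ge p(1+2\alpha)$, take $\eta=1/2$, omit the last term of $J$, and require of $i(n)$ only that the neighbourhoods be disjoint. The same argument gives (iii). $\square$
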